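\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\elo}{\eta_{\mathrm{lo}}}
\newcommand{\egl}{\eta_{\mathrm{gl}}}
\newcommand{\eef}{\eta_{\mathrm{ef}}}

\title{A Short Proof and a Correction of the Convergence Bound\\ for Online-Score-Aided Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online-score-aided federated learning (OSAFL), due to Pervej, Choi and Molisch, combines time-varying datasets, unequal local training, quantization and random client participation. Its convergence theorem has a long proof, whose last step removes a factor $\mathrm{T}_6\in(0,1]$ from the smaller side of an inequality. A one-client quadratic example shows that the theorem is false as printed. We give a short proof of a corrected theorem. With the original step-size conditions, the original right-hand side and the premises used in the original proof, the bound holds with the factor $(1+\mathrm{T}_6)/2>1/2$. Under one further explicit condition, it holds exactly as printed. The proof uses one self-bounding inequality for local training and one variance identity for quantization and participation. No recursion over local steps is unrolled.
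\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning (FL) \cite{mcmahan}, clients train a shared model on their own data, and a central server (CS) combines their updates. Wireless clients may take different numbers of local steps, send coarsely quantized updates, or miss a round. Their datasets also change as new samples displace old ones. OSAFL \cite{osafl} was designed for this setting, and \cite[Theorem 1]{osafl} bounds its squared gradient norm in terms of all these effects. This paper concerns that theorem and its proof.

\subsection{State-of-the-Art Convergence Analyses}

Non-convex analyses of FL usually combine a descent inequality with a bound on \emph{client drift}, the distance between the local and global models. In \cite{scaffold,reddi,wangji}, the mean squared drift is controlled by a recursion over local steps. The FedNova analysis \cite{fednova} instead bounds the accumulated squared drift in terms of itself and rearranges. Self-bounding arguments also appear in recent work on local stochastic gradient descent (SGD) \cite{patel}. The recent analysis \cite{abc} allows a more general noise model, but treats uniform client sampling without quantization. Outside FL, Ajalloeian and Stich \cite{biased} give a descent lemma in terms of the bias and variance of the update.

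\subsection{State-of-the-Art Analyses with Quantized Updates}

Unbiased quantization \cite{qsgd} was combined with local training in \cite{fedpaq}, with transmission outages in \cite{outage}, and with continually sensed data in \cite{aerial}. The only proof of the OSAFL bound that we know is in the supplement of \cite{osafl}. It passes through six auxiliary quantities $\mathrm{T}_1,\dots,\mathrm{T}_6$. It separates the three sources of randomness one at a time, and it sums a geometric series for the drift, following \cite{reddi,wangji}.

\subsection{Research Gaps and Our Contributions}

That proof arrives at the desired inequality with its left side multiplied by $\mathrm{T}_6$. It checks that $0<\mathrm{T}_6\le1$ and then deletes the factor, which would require $\mathrm{T}_6\ge1$. Simply retaining the factor gives a weak result, because the hypotheses allow it to be arbitrarily close to zero. Our contributions are as follows.
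\begin{itemize}
\item We show that the printed statement is false, so it cannot be proved verbatim under its own hypotheses.
\item We prove it with the factor $(1+\mathrm{T}_6)/2$. This implies the inequality reached in \cite{osafl} before the deletion, and it is within a factor of two of the printed claim. The same proof gives the printed claim under an additional condition. Examples show that both repairs are needed, up to their numerical constants.
\item The proof consists of two short lemmas and the descent inequality. The bias--variance viewpoint is that of \cite{biased}, and absorbing the drift into its own bound is an idea used in \cite{fednova}. Our simplification is to apply absorption to the largest \emph{unsquared} $L^2$ displacement. This single quantity controls the bias, variance and second moment of a client's update.
\end{itemize}

Section \ref{sec:prelim} recalls the algorithm, and Section \ref{sec:theory} states the original and corrected bounds. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes. The complete proof is in the Appendix.

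\section{OSAFL with Time-Varying Datasets: Preliminaries}
\label{sec:prelim}

Clients $u=0,\dots,U-1$ have weights $\alpha_u\ge0$ with $\sum_u\alpha_u=1$. In round $t$, client $u$ has a loss $f_u^t:\mathbb{R}^N\to\mathbb{R}$ and a score $\delta_u^t\ge0$. The global objective is
\begin{equation}
f^t:=\sum\nolimits_u\alpha_u\delta_u^tf_u^t .
\end{equation}
Starting from $\w_u^{t,0}=\w^t$, the client takes $\kappa_u^t\in\{1,\dots,\kappa\}$ SGD steps and normalizes its displacement:
\begin{equation}
\w_u^{t,\tau+1}=\w_u^{t,\tau}-\elo\, g_u^t(\w_u^{t,\tau}),\qquad
\mathbf{d}_u^t:=\big(\w^t-\w_u^{t,\kappa_u^t}\big)/\kappa_u^t .
\end{equation}
Let $Q$ be a stochastic quantizer, and let $1_u^t$ be a Bernoulli participation indicator with mean $v_u^t$. The CS sets
\begin{equation}
\w^{t+1}=\w^t-\egl\eef^t\sum\nolimits_u\alpha_u\delta_u^t\,1_u^t\,Q(\mathbf{d}_u^t),
\end{equation}
where $\elo,\egl,\eef^t>0$. For the analysis, $\mathbf{d}_u^t$ is also defined for absent clients. We write $\gamma^t:=\egl\elo\eef^t$ for the effective step size, and $\E_t$ for expectation given the state at the start of round $t$.

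\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Assumptions}

\begin{Assumption}[Smoothness]\label{as:smooth}
The gradients of all $f_u^t$ and of $f^t$ are $\beta$-Lipschitz.
\end{Assumption}

\begin{Assumption}[Stochastic gradients]\label{as:noise}
Given all earlier steps, $g_u^t(\w)$ has mean $\nabla f_u^t(\w)$ and mean squared error at most $\sigma^2$.
\end{Assumption}

\begin{Assumption}[Gradient dissimilarity]\label{as:dissim}
For all $u$, $t$ and $\w$, $\|\nabla f_u^t(\w)-\nabla f^t(\w)\|\le\varpi$.
\end{Assumption}

\begin{Assumption}[Quantizer]\label{as:quant}
Given its input $\mathbf{d}$, the output $Q(\mathbf{d})$ has mean $\mathbf{d}$ and mean squared error at most $q\|\mathbf{d}\|^2$.
\end{Assumption}

\begin{Assumption}[Randomness within a round]\label{as:indep}
Given the state at the start of round $t$, the quantities $f_u^t,\delta_u^t,\kappa_u^t,v_u^t,\eef^t$ are fixed. Different clients use independent randomness, and $1_u^t$ is independent of the mini-batches and the quantizer.
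\end{Assumption}

\begin{Remark}
These are the premises on which the proof in \cite{osafl} operates, although two of them are only partly stated there.

First, \cite{osafl} states smoothness for the $f_u^t$ and applies it to $f^t$. This is automatic when $\sum_u\alpha_u\delta_u^t\le1$. Otherwise it suffices to multiply $\beta$ by that sum. Section \ref{sec:smoothex} shows that the requirement cannot be omitted.

Second, the supplement of \cite{osafl} states the independence of the indicators and uses the rest of Assumption \ref{as:indep} when taking expectations. The heuristic scores and step sizes in its experiments depend on the current round's updates, so neither proof covers them.
\end{Remark}

\subsection{The Original Bound}

Put $c_u^t:=v_u^t(1+q-v_u^t)$ and $\rho_u^t:=\beta\elo\kappa_u^t$, and define
\begin{gather}
P^t:=\sum_u\alpha_u\big(\delta_u^t(1-v_u^t)\big)^2,\qquad
D^t:=\sum_u\alpha_u(\delta_u^tv_u^t\rho_u^t)^2,\qquad
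C^t:=\sum_uc_u^t(\alpha_u\delta_u^t)^2,\\
S^t:=\sum_u\frac{\sigma^2}{\kappa_u^t}\Big[8\alpha_u(\delta_u^tv_u^t\rho_u^t)^2+2(2+q)\beta\gamma^tv_u^t(\alpha_u\delta_u^t)^2\Big].\label{eq:S}
\end{gather}
In this notation, the two error terms of \cite[Theorem 1]{osafl} are exactly
\begin{align}
\Omega_\sigma^t&=\eef^tS^t+24\sigma^2(\eef^t)^2\beta^3\elo^3\sum\nolimits_uc_u^t(\alpha_u\delta_u^t\kappa_u^t)^2,\label{eq:Os}\\
\Omega_\varpi^t&=\eef^t\varpi^2\Big[4P^t+48D^t+6\beta\gamma^t\sum\nolimits_uc_u^t(\alpha_u\delta_u^t)^2\kappa_u^t\big(1+24(\rho_u^t)^2\big)\Big].\label{eq:Ow}
\end{align}
The conditions of that theorem rearrange to
\begin{equation}\label{eq:H}
\beta\gamma^t<1,\qquad \elo<\frac1{8\beta\kappa},\qquad
\Theta^t:=4P^t+48(\beta\kappa\elo)^2\sum_u\alpha_u(v_u^t\delta_u^t)^2+\frac{33\kappa}{4}C^t<1,
\end{equation}
and the deleted factor is $\mathrm{T}_6=1-\Theta^t$. With the distribution shift $\Phi^t:=\E_t[f^{t+1}(\w^{t+1})-f^t(\w^{t+1})]$, let
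\begin{equation}\label{eq:B}
B^t:=\frac{2\big(f^t(\w^t)-\E_tf^{t+1}(\w^{t+1})\big)}{\egl\elo}+\frac{2\Phi^t}{\egl\elo}+\Omega_\sigma^t+\Omega_\varpi^t .
\end{equation}
The printed claim is that \eqref{eq:H} implies
\begin{equation}\label{eq:printed}
\eef^t\|\nabla f^t(\w^t)\|^2\le B^t,
\end{equation}
and hence the averaged bound \eqref{eq:avg} below with $K=1$.

\subsection{Convergence Analysis}

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:indep} hold, with $\beta\gamma^t\le1$ and $\elo\le1/(8\beta\kappa)$. Set $\mu^t:=4P^t+24D^t+4\beta\gamma^tC^t$. Then
\begin{equation}\label{eq:main}
K^t\eef^t\|\nabla f^t(\w^t)\|^2\le B^t,\qquad
K^t:=\max\Big\{1-\frac{\mu^t}2,\ 1+\frac{1-\beta\gamma^t}3-\mu^t\Big\}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] Under the original conditions \eqref{eq:H}, $K^t\ge1-\Theta^t/2=(1+\mathrm{T}_6)/2>1/2$.
\item[(b)] If $\beta\gamma^t+3\mu^t\le1$, then $K^t\ge1$, so \eqref{eq:printed} holds as printed.
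\end{enumerate}
For a deterministic schedule $\eef^t$, put $\tilde A:=(\sum_{t=0}^{T-1}\eef^t)^{-1}$. If $K^t\ge K$ for a constant $K>0$ and all $t<T$, and the expectations on the right are finite, then
\begin{equation}\label{eq:avg}
K\tilde A\sum_{t=0}^{T-1}\eef^t\,\E\|\nabla f^t(\w^t)\|^2
\le\frac{2\tilde A\big(f^0(\w^0)-\E f^T(\w^T)\big)}{\egl\elo}
+\tilde A\sum_{t=0}^{T-1}\E\Big[\frac{2\Phi^t}{\egl\elo}+\Omega_\sigma^t+\Omega_\varpi^t\Big].
\end{equation}
\end{Theorem}

The three terms of $\mu^t$ measure the bias from absent clients, the client drift, and the variance from participation and quantization. Only the first persists as the step sizes tend to zero. By (a), every order-of-magnitude consequence of the printed averaged bound survives the correction. The proof also shows that $\Omega_\sigma^t+\Omega_\varpi^t$ can be replaced by the smaller quantity $\eef^t(S^t+\mu^t\varpi^2)$. In particular, the two terms containing $\beta^3$ are unnecessary.

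\begin{Remark}[Special Case]
Take the schedule considered in \cite{osafl}, namely $\eef^t=1$, $\egl=U$ and $\elo=1/\sqrt{UT}$, with uniformly bounded scores. Then $\beta\gamma^t+3\mu^t=12P^t+\mathcal{O}(T^{-1/2})$. If $P^t$ is bounded by a constant smaller than $1/12$, part (b) gives the printed bounds for all large $T$. This includes full participation, where $P^t=0$.
\end{Remark}

\section{Counterexamples and Discussions}
\label{sec:examples}

Both examples use static losses, exact gradients and $N=\kappa=\eef^t=1$. Thus $\sigma=\Phi^t=0$, and $\gamma^t=\gamma$ is constant. The quantizer is the identity, which satisfies Assumption \ref{as:quant} for every $q>0$. In dimension one, the quantizer used in \cite{osafl} is itself the identity.

\subsection{The Printed Bound Fails}

Let $f_u^t(w)=w^2/2$, $\alpha_u=1/U$, $\delta_u^t=1$, $v_u^t=v$ and $w^0\ne0$. All five assumptions hold with $\beta=1$ and $\varpi=0$, so $\Omega_\sigma^t=\Omega_\varpi^t=0$. The update is $w^{t+1}=(1-\gamma Z)w^t$, where $Z$ is the fraction of clients that participate. Therefore
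\begin{equation}
B^t=K_*(w^t)^2=K_*\|\nabla f^t(w^t)\|^2,\qquad
K_*:=2\E Z-\gamma\E Z^2=2v-\gamma\Big(v^2+\frac{v(1-v)}U\Big).
\end{equation}
Choose $U=1$, $v=0.9$, $q=\elo=0.01$ and $\egl=95$. Then $\gamma=0.95$ and
\[
\Theta^t=0.04+0.003888+0.81675<1,
\]
so \eqref{eq:H} holds. However, $K_*=0.945$. Thus \eqref{eq:printed} fails, and summing shows that \eqref{eq:avg} with $K=1$ fails for every $T$.

\subsection{Impact of Step Size and Participation}

The same family limits any repair. Fix $v\in(1/2,1)$ and $\gamma\in(0,1)$, and let $U\to\infty$ and $\elo\to0$ with $\egl=\gamma/\elo$. Both $\Theta^t$ and $\mu^t$ tend to $4(1-v)^2<1$, so \eqref{eq:H} eventually holds. Meanwhile $K_*\to2v-\gamma v^2$.
\begin{itemize}
\item For every $\gamma$, this limit is below one when $v$ is close to $1/2$. Hence smaller constants in the first two conditions of \eqref{eq:H} do not restore \eqref{eq:printed}.
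\item As $\gamma\to1$, the limit tends to $1-(1-v)^2$. Hence $1-\Theta^t/2$ in (a) cannot be replaced by $1-a\Theta^t$ with $a<1/4$.
\item For $\gamma=1-(1-v)^2$, the limit is $1-(1-v)^2(1-v^2)<1$, while $\beta\gamma+a\mu^t\to1-(1-4a)(1-v)^2$. Hence the constant $3$ in (b) cannot be replaced by any $a<1/4$.
\end{itemize}
We do not claim that our constants $1/2$ and $3$ are optimal.

\subsection{Impact of Unnormalized Scores}
\label{sec:smoothex}

If only the local losses are $\beta$-smooth, no positive factor repairs \eqref{eq:printed}. Take one client that always participates, with loss $1-\cos w$ and score $4$. Then $\beta=1$ and $\varpi=3$. For $\gamma=\pi/4$ and $w^0=\pi/6$, we get $w^1=-\pi/3$, so $f^0(w^0)-f^0(w^1)=2-2\sqrt3<0$. As $q,\elo\to0$ with $\gamma$ fixed, both $\Theta^0$ and $\Omega_\varpi^0$ tend to zero. Thus \eqref{eq:H} eventually holds while $B^0<0$.

\section{Conclusions}
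\label{sec:conclusion}

The OSAFL convergence bound is false as printed. Under the premises of its original proof, it is true within a factor of two, and it is true as printed when $\beta\gamma^t+3\mu^t\le1$. Both facts follow from one estimate of the bias and variance of the aggregated update.

\appendices
\section{Proof of Theorem \ref{thm:main}}

\subsection{Key Equations}

Fix a round, drop the superscript $t$, and write $\E$ for $\E_t$. For a random vector $\mathbf{z}$, let $\|\mathbf{z}\|_{L^2}:=(\E\|\mathbf{z}\|^2)^{1/2}$ and $\Var\mathbf{z}:=\E\|\mathbf{z}-\E\mathbf{z}\|^2$. The update is $\w^+=\w-\gamma\X$, where
\[
\X:=\sum\nolimits_u\alpha_u\delta_u\Y_u,\qquad \Y_u:=1_uQ(\mathbf{d}_u)/\elo .
\]
Put
\[
\h_u:=\mathbf{d}_u/\elo,\qquad s_u^2:=\sigma^2/\kappa_u,\qquad G:=\|\nabla f(\w)\|,\qquad R:=G+\varpi .
\]
Assumption \ref{as:dissim} gives $\|\nabla f_u(\w)\|\le R$, and the step-size condition gives $\rho_u\le1/8$. We use Young's inequality in the form $(x+y)^2\le px^2+p'y^2$ for $p,p'>1$ with $1/p+1/p'=1$.

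\subsection{Key Lemmas}

\begin{Lemma}\label{lem:client}
Let $\mathbf{z}_u^\tau:=(\w-\w_u^\tau)/(\elo\kappa_u)$ and $M_u:=\max_{0\le\tau\le\kappa_u}\|\mathbf{z}_u^\tau\|_{L^2}$. Then
\[
\E\|\h_u\|^2\le M_u^2\le\tfrac43(R^2+s_u^2),\qquad
\|\E\h_u-\nabla f_u(\w)\|\le\rho_uM_u,\qquad
\Var\h_u\le2s_u^2+2\rho_u^2M_u^2 .
\]
\end{Lemma}

\begin{proof}
The gradient is Lipschitz and the noise is square integrable, so $M_u<\infty$. Write
\begin{equation}\label{eq:split}
\mathbf{z}_u^\tau=\frac{\tau}{\kappa_u}\nabla f_u(\w)
+\underbrace{\frac1{\kappa_u}\sum_{j<\tau}\big[g_u(\w_u^j)-\nabla f_u(\w_u^j)\big]}_{\mathbf{n}^\tau}
+\underbrace{\frac1{\kappa_u}\sum_{j<\tau}\big[\nabla f_u(\w_u^j)-\nabla f_u(\w)\big]}_{\mathbf{e}^\tau}.
\end{equation}
The summands of $\mathbf{n}^\tau$ are martingale differences, so $\E\mathbf{n}^\tau=\mathbf{0}$ and $\|\mathbf{n}^\tau\|_{L^2}\le s_u$. Smoothness gives $\|\mathbf{e}^\tau\|_{L^2}\le\rho_uM_u$. The first term of \eqref{eq:split} is deterministic, hence orthogonal to $\mathbf{n}^\tau$ in $L^2$. The triangle inequality therefore gives
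\[
M_u\le\sqrt{R^2+s_u^2}+M_u/8 .
\]
The bound on $M_u^2$ follows because $(8/7)^2<4/3$. The other bounds are read off from $\h_u=\mathbf{z}_u^{\kappa_u}=\nabla f_u(\w)+\mathbf{n}^{\kappa_u}+\mathbf{e}^{\kappa_u}$, using $\Var\h_u\le\E\|\mathbf{n}^{\kappa_u}+\mathbf{e}^{\kappa_u}\|^2$ for the last one.
\end{proof}

\begin{Lemma}\label{lem:server}
Let $\mathbf{b}:=\nabla f(\w)-\E\X$ and $\mathcal{E}:=\|\mathbf{b}\|^2+\beta\gamma\Var\X$. Then $\mathcal{E}\le\frac13\mu R^2+\frac23S$.
\end{Lemma}

\begin{proof}
Assumptions \ref{as:quant} and \ref{as:indep} give $\E\Y_u=v_u\E\h_u$ and $\E\|\Y_u\|^2\le v_u(1+q)\E\|\h_u\|^2$. Thus
\[
\mathbf{b}=\sum\nolimits_u\alpha_u\delta_u\big[(1-v_u)\nabla f_u(\w)+v_u\big(\nabla f_u(\w)-\E\h_u\big)\big].
\]
Jensen's inequality with weights $\alpha_u$, Young's inequality and Lemma \ref{lem:client} yield
\begin{equation}\label{eq:bias}
\|\mathbf{b}\|^2\le\sum_u\alpha_u\delta_u^2\Big[\tfrac43(1-v_u)^2R^2+4v_u^2\rho_u^2M_u^2\Big]
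\le\tfrac43\Big[(P+4D)R^2+4\sum_u\alpha_u(\delta_uv_u\rho_u)^2s_u^2\Big].
\end{equation}
For the variance, Lemma \ref{lem:client} gives
\begin{align*}
\Var\Y_u&\le v_u(1+q)\E\|\h_u\|^2-v_u^2\|\E\h_u\|^2
=c_u\E\|\h_u\|^2+v_u^2\Var\h_u\\
&\le(c_u+2v_u^2\rho_u^2)M_u^2+2v_u^2s_u^2
\overset{(a)}{\le}\tfrac43\big[(c_u+2v_u^2\rho_u^2)R^2+(2+q)v_us_u^2\big],
\end{align*}
where $(a)$ uses $c_u+(2\rho_u^2+\frac32)v_u^2\le c_u+2v_u^2\le(2+q)v_u$. By independence, $\Var\X=\sum_u(\alpha_u\delta_u)^2\Var\Y_u$. Since $\beta\gamma\alpha_u^2\le\alpha_u$, we obtain
\begin{equation}\label{eq:var}
\beta\gamma\Var\X\le\tfrac43\Big[(\beta\gamma C+2D)R^2+(2+q)\beta\gamma\sum\nolimits_uv_u(\alpha_u\delta_u)^2s_u^2\Big].
\end{equation}
Add \eqref{eq:bias} and \eqref{eq:var}. Inside the brackets, the coefficients of $R^2$ sum to $P+6D+\beta\gamma C=\mu/4$, and the remaining terms sum to $S/2$ by \eqref{eq:S}.
\end{proof}

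\subsection{Proof of the Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Smoothness of $f$ gives $f(\w^+)\le f(\w)-\gamma\langle\nabla f(\w),\X\rangle+\frac{\beta\gamma^2}2\|\X\|^2$. Hence
\begin{equation}\label{eq:descent}
\Delta:=\frac2\gamma\big(f(\w)-\E f(\w^+)\big)
\ge2\langle\nabla f(\w),\E\X\rangle-\beta\gamma\E\|\X\|^2
=G^2-\mathcal{E}+(1-\beta\gamma)\|\E\X\|^2 .
\end{equation}
Discard the last term, and use Lemma \ref{lem:server} with $R^2\le\frac32G^2+3\varpi^2$. This gives
\[
\Delta\ge(1-\mu/2)G^2-\mu\varpi^2-S .
\]
Alternatively, $G^2\le3\|\E\X\|^2+\frac32\|\mathbf{b}\|^2$ shows that the last term of \eqref{eq:descent} is at least $(1-\beta\gamma)G^2/3-\mathcal{E}/2$. Lemma \ref{lem:server} with $R^2\le2G^2+2\varpi^2$ then gives
\[
\Delta\ge\Big(1+\frac{1-\beta\gamma}3\Big)G^2-\frac32\mathcal{E}
\ge\Big(1+\frac{1-\beta\gamma}3-\mu\Big)G^2-\mu\varpi^2-S .
\]
Together, these say that $K^tG^2\le\Delta+S+\mu\varpi^2$.

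Now multiply by $\eef$. By the definition of $\Phi^t$, the first two terms of \eqref{eq:B} sum to $\eef\Delta$. By \eqref{eq:Os} and \eqref{eq:Ow}, $\eef S\le\Omega_\sigma$ and $\eef\mu\varpi^2\le\Omega_\varpi$. This proves \eqref{eq:main}.

Part (a) follows from the termwise comparison $\mu\le\Theta$, and part (b) from the second entry of the maximum. Finally, taking total expectations in \eqref{eq:main} and summing over $t$ telescopes the first term of $B^t$. Multiplying by $\tilde A$ gives \eqref{eq:avg}.
\end{proof}

\end{document}
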